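# A Short Proof of the Action Sampling Probability Bound for RLSVI-IS

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline evaluation of data from a Reinforcement Learning (RL) algorithm often needs the algorithm's Action Sampling Probabilities (ASPs). For Randomized Least Squares Value Iteration (RLSVI) these are implicit. Xu, Yan and Murphy proposed RLSVI-IS, which computes explicit ASPs from $M$ particles. They bounded the expected squared distance between the two sets of ASPs by $\mathcal O(\inf_\delta(\delta+N(\mathcal D_i,\delta)/M))$, where $N(\mathcal D_i,\delta)$ counts the likely action sequences.

We give a short, self-contained proof of this bound with constant $1$. If $K$ particles agree with a history, RLSVI-IS follows that history with weight $K/M$, and its mean squared error there is at most $1/K$. The factors of $K$ cancel, so each action sequence costs at most $1/M$. We also resolve an ambiguity in the original definition of $N$ and show that RLSVI-IS has exactly the same regret distribution as RLSVI.

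## 1 Introduction

When online RL is used in a clinical trial, the data are often reused to evaluate other policies. Importance sampling estimators for this task (Jiang & Li, 2016) divide by the probability of each recorded action given the preceding observations. RLSVI (Osband et al., 2016) does not report this probability, because it draws one random parameter per episode and then acts deterministically.

Xu, Yan and Murphy (henceforth Xu et al.) address this with RLSVI-IS. The algorithm draws $M$ parameters, samples each action according to their votes, and discards those that voted differently. Their Theorem 1 bounds the distance between the resulting ASPs and those of RLSVI.

The only earlier proof we know is theirs. It writes an importance sampling variance as an integral of density ratios, truncates the parameter space, exchanges integrals, and bounds a remaining ratio of integrals by $N(\mathcal D_i,\delta)$. Its variance formula assumes exact importance weights and particles independent of the history. The implemented algorithm normalizes its weights and uses the same particles to generate the history. Keeping these two features turns out to make the proof easier, because their effects cancel.

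**Our contribution.**

- We prove the bound for RLSVI-IS as implemented, with constant $1$ (Theorem 1). The whole proof, in Appendices B.1 and B.2, consists of a telescoping product, the variance of a sample mean, and a union bound. It uses no result of Xu et al.
- The telescoping product also shows that RLSVI-IS and RLSVI generate identically distributed data. This answers the regret question in the discussion of Xu et al.
- The original paper describes $N$ in two ways and writes the estimator in two ways. We prove the bound for these variants as well, and identify those for which its constant must depend on the horizon.

## 2 Problem Formulation

Consider an episodic MDP with measurable state space $\mathcal S$, finite action space $\mathcal A$, horizon $H$ and a fixed initial state. The reward at each step is a function of the state and action. Fix an episode $i$ and a step $h$. **All probabilities and expectations are conditional on the data $\mathcal D_i$ from earlier episodes.**

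The data $\mathcal D_{i,h}$ available at step $h$ then amount to a *history*
$$x=(s_1,a_1,\dots,s_{h-1},a_{h-1},s_h).$$
We write $x_t$ for its initial segment ending at $s_t$, and $X$ for the random history.

For $w\in\mathcal A^{h-1}$, let $\nu_w$ be the probability law of the history when the actions $w$ are played regardless of the states. Put $\nu=\sum_w\nu_w$. The measure $\nu$ already contains the transition kernels. Hence, by the chain rule, an agent that selects actions with probabilities $\pi_t(\cdot\mid x_t)$ generates a history with $\nu$-density
$$\prod_{t<h}\pi_t(a_t\mid x_t).\tag{1}$$

### 2.1 Randomized Least Squares Value Iteration

RLSVI uses a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ and parameters $\lambda,\sigma>0$. Starting from $\theta_{H+1}=0$, it draws, for $t=H,\dots,1$,
$$\theta_t\sim\mathcal N(\sigma^{-2}\Sigma_t\Phi_t^\top y_t,\ \Sigma_t),\qquad \Sigma_t=(\sigma^{-2}\Phi_t^\top\Phi_t+\lambda I)^{-1}.$$
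Each earlier episode $j$ contributes the row $\phi(s_{j,t},a_{j,t})$ to $\Phi_t$ and the entry $r_{j,t}+\max_a\langle\phi(s_{j,t+1},a),\theta_{t+1}\rangle$ to $y_t$. At step $t$ the algorithm plays
$$A^*(s_t,\theta_t)=\arg\max_a\langle\phi(s_t,a),\theta_t\rangle,$$
with ties broken by a fixed rule. Let $\mu$ be the law of $\theta=(\theta_1,\dots,\theta_H)$. Our upper bounds hold for any $\mu$.

**Action sampling probability of RLSVI.** The implicit ASP is $p_x(a)=\mathbb P_{\mathrm{RLSVI}}(A_h=a\mid X=x)$. We denote the set of parameters that agree with $x$, and its probability, by
$$C(x)=\{\theta: A^*(s_t,\theta_t)=a_t\text{ for all }t<h\},\qquad q(x)=\mu(C(x)).$$

## 3 RLSVI-IS

RLSVI-IS (Xu et al., Equation (7) and Algorithm 2) begins the episode by drawing independent particles $\theta^{(1)},\dots,\theta^{(M)}$ from $\mu$. At history $x$, the surviving particles and their number are
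$$J(x)=\{m:\theta^{(m)}\in C(x)\},\qquad K(x)=|J(x)|.$$
The next action is sampled from
$$\hat p_x(a)=\frac1{K(x)}\sum_{m\in J(x)}\mathbb 1\{A^*(s_h,\theta_h^{(m)})=a\}.\tag{2}$$
At least one particle always survives a run. To have everything defined at every history, we take $\hat p_x$ uniform when $K(x)=0$, and $p_x$ uniform when $q(x)=0$.

**Proposition 1 (Law of the History).**

*(a) Under RLSVI, $X$ has $\nu$-density $q$, and the law of $\theta$ given $X=x$ is $\mu(\cdot\mid C(x))$.*

*(b) Under RLSVI-IS, given the particles, $X$ has $\nu$-density $K/M$.*

Part (a) contains the importance weight formula of Xu et al. Part (b) is the calculation behind Kuhn's (1953) equivalence of mixed and behavior strategies, applied to the uniform mixture of the particles. We prove both in Appendix B.1.

**Corollary 1.** *With fresh particles in each episode, RLSVI-IS and RLSVI generate identically distributed sequences of states, actions and rewards, for every $M\ge1$. In particular, their regrets have the same distribution.*

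## 4 ASPs Distance Analysis

We want to bound the expectation, over both the history and the particles, of
$$\mathcal E(x)=\sum_a\big(\hat p_x(a)-p_x(a)\big)^2 .$$
In the notation of Xu et al., $\mathbb E[\mathcal E(X)]$ is $\mathbb E[\mathcal E_{i,h}(\mathcal D_{i,h})\mid\mathcal D_i]$.

Qin et al. (2022) bound a related distance for ensemble sampling (Lu & Van Roy, 2017) in linear bandits. Agapiou et al. (2017, Theorem 2.1) bound the mean squared error of self-normalized importance sampling for a fixed target. Here the target depends on a history that the particles themselves generate.

Write $\vec a_h(\theta,\vec s_h)=(A^*(s_t,\theta_t))_{t\le h}$. For $\delta\in[0,1]$, let $N(\mathcal D_i,\delta)$ be the smallest size of a set $\mathcal A'\subseteq\mathcal A^h$ such that, with $\mu$-probability at least $1-\delta$,
$$\vec a_h(\theta,\vec s_h)\in\mathcal A'\quad\text{for every state sequence }\vec s_h.\tag{3}$$
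This follows the verbal description of Xu et al., in which the set covers the actions generated along any state sequence. Their displayed definition has "there exists $\vec s_h$" in place of "for every". We call that smaller quantity $N_\exists(\mathcal D_i,\delta)$ and treat both.

Finally, let $\rho_w$ be the probability that the first $h-1$ actions of RLSVI are $w$, and put
$$U=\sum_{w\in\mathcal A^{h-1}}\min\{1/M,\ \rho_w\}.$$

**Theorem 1.** *For every $\mathcal D_i$, $h\le H$ and $M\ge1$, RLSVI-IS satisfies*
$$\mathbb E[\mathcal E(X)]\ \le\ U\ \le\ \inf_{\delta\in[0,1]}\Big(\delta+\frac{N(\mathcal D_i,\delta)}M\Big).$$
*The same holds with $N_\exists$ in place of $N$ if the last expression is multiplied by $|\mathcal A|^{h-1}$.*

Thus an action sequence contributes at most $1/M$ to the error, and never more than its own probability. The proof is in Appendix B.2.

## 5 A Matching Example

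The following instance shows that the rate in Theorem 1 is tight and that an exponential factor is unavoidable with $N_\exists$.

**Setup.** Let $\mathcal S=\mathcal A=\{-1,1\}$, with uniform transitions, zero rewards and $\phi(s,a)=sa$. In the first episode the $\theta_t$ are independent centered Gaussians, and $A^*(s,\theta_t)=s\operatorname{sign}(\theta_t)$ almost surely. So $q(x)=2^{1-h}$ and $p_x=(1/2,1/2)$ at every history.

The equalities in (5) and (7) of Appendix B.2 give
$$\mathbb E[\mathcal E(X)]=\frac{2^{h-1}}{2M}\Big(1-(1-2^{1-h})^M\Big)\ \ge\ 0.3\,\min\Big\{1,\frac{2^{h-1}}M\Big\}.$$
The inequality uses $1-e^{-z}\ge(1-e^{-1})\min\{1,z\}$ with $z=M2^{1-h}$.

**Tightness.** Taking $\delta=0$ and $\delta=1$ shows that $\inf_\delta(\delta+N/M)\le\min\{1,2^h/M\}$. Theorem 1 is therefore tight here within a factor of $7$, for all $h$ and $M$.

**The quantifier.** For almost every $\theta$, the states $s_t=\operatorname{sign}(\theta_t)$, $t\ge2$, make every action after the first equal to $1$. Hence $N_\exists(\mathcal D_1,0)\le2$. With $M=2^{h-1}$, a bound of the form $c\inf_\delta(\delta+N_\exists/M)$ requires $c\ge0.15\cdot2^{h-1}$. The original theorem is thus false with $N_\exists$ if its constant is meant to be absolute.

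## 6 Discussion

The proof is short because it averages over the history that RLSVI-IS actually produces. Histories with few survivors have noisy ASPs, but they receive proportionally little weight. We therefore never estimate a density ratio, an inverse moment, or the chance that all particles are eliminated.

Corollary 1 shows that $M$ affects the accuracy of the reported probabilities but not the regret. That statement averages over the particles. It does not cover regret conditional on a fixed set of particles, or variants that clip the ASPs away from $0$ and $1$.

## References

Sergios Agapiou, Omiros Papaspiliopoulos, Daniel Sanz-Alonso, and Andrew M. Stuart. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science*, 32(3):405–431, 2017.

László Györfi, Michael Kohler, Adam Krzyżak, and Harro Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

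Nan Jiang and Lihong Li. Doubly robust off-policy value evaluation for reinforcement learning. In *International Conference on Machine Learning*, pp. 652–661, 2016.

Harold W. Kuhn. Extensive games and the problem of information. In *Contributions to the Theory of Games II*, pp. 193–216. Princeton University Press, 1953.

Xiuyuan Lu and Benjamin Van Roy. Ensemble sampling. *Advances in Neural Information Processing Systems*, 30, 2017.

Ian Osband, Benjamin Van Roy, and Zheng Wen. Generalization and exploration via randomized value functions. In *International Conference on Machine Learning*, pp. 2377–2386, 2016.

Chao Qin, Zheng Wen, Xiuyuan Lu, and Benjamin Van Roy. An analysis of ensemble sampling. *Advances in Neural Information Processing Systems*, 35:21602–21614, 2022.

Ziping Xu, Iris Yan, and Susan A. Murphy. An adaptation of RLSVI with explicit action sampling probabilities. Manuscript.

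## A Further Discussion of the Estimator

This appendix is not needed for Theorem 1. It treats the setting of the variance calculation in Xu et al., where the history comes from RLSVI and is independent of the particles. Their Equation (5) is the estimator with exact importance weights,
$$\tilde p_x(a)=\frac1{Mq(x)}\sum_{m\in J(x)}\mathbb 1\{A^*(s_h,\theta^{(m)}_h)=a\}.\tag{4}$$
It requires the unknown $q(x)$ and need not be a probability vector. Normalizing it gives (2).

**Proposition 2 (Independent History).** *Let $X$ be generated by RLSVI independently of the particles. The expected squared distance to $p_X$ is at most*

*(a) $2U$ for $\hat p$;*

*(b) $2U$ for $\tilde p$ with each coordinate capped at $1$;*

*(c) $\min\{N(\mathcal D_i,0),|\mathcal A|^{h-1}\}/M$ for $\tilde p$ itself.*

So the bound of Theorem 1 holds with constant $2$ in cases (a) and (b). In case (c) it holds with constant $|\mathcal A|^{h-1}$, for either $N$ or $N_\exists$, because the infimum is always at least $1/M$.

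**Uncapped weights require a horizon-dependent constant.** Take one state, $\mathcal A=\{0,1\}$, reward $a$ for action $a$, one-hot features and $\lambda=1$. Let the data be one episode of all zeros and one of all ones. Whatever the later parameters are,
$$\theta_t(1)-\theta_t(0)\sim\mathcal N\Big(\frac1{1+\sigma^2},\frac{2\sigma^2}{1+\sigma^2}\Big).$$
The actions are therefore independent, each equal to $0$ with a probability $\varepsilon>0$ that tends to $0$ with $\sigma$.

Choose $\sigma$ so that $h\varepsilon\le1/M$. The all-ones sequence then gives $\inf_\delta(\delta+N/M)\le2/M$. But $q>0$ everywhere, so by (8) below the error of $\tilde p$ is at least $(2^{h-1}-1)/M$.

## B Proofs

### B.1 Proof of Proposition 1

**Proposition 1.** *(a) Under RLSVI, $X$ has $\nu$-density $q$, and the law of $\theta$ given $X=x$ is $\mu(\cdot\mid C(x))$. (b) Under RLSVI-IS, given the particles, $X$ has $\nu$-density $K/M$.*

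*Proof.* (a) Given $\theta$, the density (1) is $\mathbb 1\{\theta\in C(x)\}$. Integrating over $\theta$ gives $q(x)$, and Bayes' rule gives the conditional law.

(b) The survivors at $x_{t+1}$ are the survivors at $x_t$ that vote for $a_t$. So (1) equals
$$\prod_{t<h}\frac{K(x_{t+1})}{K(x_t)}=\frac{K(x)}M .$$
If the count reaches zero along $x$, then (1) has a zero factor and again equals $K(x)/M$. ∎

### B.2 Proof of Theorem 1

**Theorem 1.** *RLSVI-IS satisfies $\mathbb E[\mathcal E(X)]\le U\le\inf_\delta(\delta+N(\mathcal D_i,\delta)/M)$. The same holds with $N_\exists$ if the last expression is multiplied by $|\mathcal A|^{h-1}$.*

*Proof.* Fix a history $x$ with $q(x)>0$. Given the index set $J(x)$, the survivors are independent draws from $\mu(\cdot\mid C(x))$. By Proposition 1(a), their votes are independent draws from $p_x$. When $K(x)\ge1$, the variance formula for a sample mean gives
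$$\mathbb E[K(x)\mathcal E(x)\mid J(x)]=\sum_ap_x(a)(1-p_x(a))\le1.\tag{5}$$
By a union bound over the particles,
$$\mathbb E[K(x)\mathcal E(x)]\le\mathbb P(K(x)\ge1)\le\min\{1,Mq(x)\}.\tag{6}$$
This also holds when $q(x)=0$, since then $K(x)=0$ almost surely.

Each $\nu_w$ is a probability measure, and $\int q\,d\nu_w=\rho_w$ by Proposition 1(a). Proposition 1(b) and Tonelli's theorem now give
$$\mathbb E[\mathcal E(X)]=\sum_w\int\frac{\mathbb E[K(x)\mathcal E(x)]}M\,\nu_w(dx)\ \le\ \sum_w\min\{1/M,\rho_w\}=U.\tag{7}$$

Let $\mathcal A'$ attain $N(\mathcal D_i,\delta)$. At most $N(\mathcal D_i,\delta)$ sequences $w$ are prefixes of members of $\mathcal A'$, and each contributes at most $1/M$ to $U$. RLSVI plays any other $w$ only if (3) fails, so the other terms sum to at most $\delta$. Hence $U\le\delta+N(\mathcal D_i,\delta)/M$.

For the last claim, $U\le|\mathcal A|^{h-1}/M$. Also $\delta+N_\exists(\mathcal D_i,\delta)/M\ge1/M$, because $N_\exists\ge1$ unless $\delta=1$. ∎

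### B.3 Proof of Corollary 1

*Proof.* Proposition 1 and its proof also apply to complete episodes, that is, with $h=H+1$. Since $\mathbb E[K(x)/M]=q(x)$, the two algorithms give episode $i$ the same law conditional on $\mathcal D_i$. Induction on $i$ finishes the proof. ∎

### B.4 Proof of Proposition 2

*Proof.* Let $e(x)$ be the mean squared error of the estimator at a fixed history with $q=q(x)>0$. By independence, the quantity to bound is $\int_{\{q>0\}} qe\,d\nu$. For (a) and (b), it suffices to show $e\le2\min\{1,1/(Mq)\}$ and then sum over $w$ as in (7).

(a) We use the standard inverse binomial argument for partitioning estimates (Györfi et al., 2002, Chapter 4). Given $K=K(x)$, the mean squared error is at most $2/(K+1)$. For $K\ge1$ this follows from (5). For $K=0$ it holds because two probability vectors have squared distance at most $2$. Since $K$ is binomial with parameters $M$ and $q$,
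$$\mathbb E\frac1{K+1}=\int_0^1(1-q+qu)^M\,du\le\min\Big\{1,\frac1{Mq}\Big\}.$$

(b) The count $Mq\,\tilde p_x(a)$ is binomial with parameters $M$ and $q\,p_x(a)$. So $\tilde p_x$ is unbiased, and
$$\mathbb E\|\tilde p_x-p_x\|_2^2=\frac1M\Big(\frac1q-\|p_x\|_2^2\Big).\tag{8}$$
Capping can only reduce this error. After capping, each coordinate error has absolute value at most $1$, so its square is at most $\tilde p_x(a)+p_x(a)$. Summing over $a$ and taking expectations gives $e\le2$ as well.

(c) By (8), the error is at most $\nu(q>0)/M$. If $\rho_w=0$, then $q=0$ holds $\nu_w$-almost everywhere. Hence
$$\nu(q>0)\le|\{w:\rho_w>0\}|\le\min\{N(\mathcal D_i,0),|\mathcal A|^{h-1}\}.\qquad∎$$
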